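# On the role of regularity in learning to coordinate with bounded rationality: counterexamples and corrected theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents playing a binary coordination game by Log Linear Learning occupy the optimal action profile with a stationary probability that depends on their network. The main theorem of Zhang and Vasconcelos (2024) asserts that a regular network always gives a larger probability than an irregular one with as many nodes and links. That theorem is false, so it cannot be proved at full strength. We give a ten-agent counterexample at the threshold task difficulty, and larger ones for every positive rationality and every admissible ratio of difficulty to network size. We then prove corrected versions. The inequality holds for small rationality if the difficulty is not at the threshold. It holds for large rationality if the regular network is maximally edge-connected or the difficulty is far enough from the threshold. Both ranges are explicit and depend on the network size. Finally, for fixed degree $d\ge3$, fixed rationality and a fixed difficulty ratio other than the threshold, most regular networks on $N$ nodes beat every network with as many links in which at least a constant times $\log N$ nodes have degree below $d$.

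## I. Introduction

Agents with bounded rationality keep making mistakes, even after they have learned which action to coordinate on. How often they all act correctly depends on who interacts with whom. A designer with a fixed budget of links would therefore like to know where to place them.

Zhang and Vasconcelos [1] study this question for Log Linear Learning (LLL) [3], [4]. Their Theorem 2 says that every added link helps. Their main result, Theorem 3, says that every regular graph beats every irregular graph with as many nodes and edges. Its proof compares the variance of the potential on the two graphs. The closest later work is by Wang, Akyol and Vasconcelos [2], who treat small rationality by a Taylor expansion and large networks by a Gaussian approximation.

The stationary distribution is a ferromagnetic Ising measure. Ruozzi [6] proved that the partition function of such a model is at least its Bethe approximation, and Weller and Jebara [7] gave another proof. This bound was used in [10] to obtain estimates depending only on the numbers of nodes and edges. On random regular graphs, the Bethe approximation is known to give the correct exponential order [11], [12].

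In this paper, we show that **Theorem 3 of [1] is false as stated**, and we prove restricted versions in its place. The starting point is a product formula for the success probability, which gives Theorem 2 of [1] in two lines. Propositions 1 and 2 are the counterexamples. Theorem 2 recovers the claimed inequality at low and high rationality, under the restrictions listed in the abstract. Theorem 3 covers every fixed positive rationality and fixed degree $d\geq 3$, for most regular graphs and up to a polynomial factor. Apart from the form of the stationary distribution, the proofs import only the FKG inequality and standard facts about random regular graphs, both stated in Section IV-D.

## II. Problem setup

Graphs are simple and connected unless stated otherwise. A graph $G=([N],\mathcal E)$ has $m\geq 1$ edges, neighborhoods $\mathcal N_i$ and degrees $d_i$. Agent $i$ plays $a_i\in\{0,1\}$ and receives
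$$U_i(a)=a_i\sum_{j\in\mathcal N_i}\Big(a_j-\frac\theta N\Big),$$
where $\theta\in[0,N]$ is the task difficulty. Changing $a_i$ changes $U_i$ by the same amount as the potential
$$\Phi(a)=\sum_{ij\in\mathcal E}\Big(a_ia_j-\frac\theta N(a_i+a_j)\Big).$$
Hence LLL with rationality $\beta>0$ has a stationary distribution proportional to $e^{\beta\Phi(a)}$ [3], [4].

Let $a^\star$ be the all-ones profile if $\theta\le N/2$, and the all-zeros profile otherwise. The *success probability* $\mu_G$ is the stationary probability of $a^\star$. The statement under examination is the following.

**Claim** ([1, Theorem 3]). *If $R$ is regular, $I$ is irregular, and they have the same numbers of nodes and edges, then $\mu_R>\mu_I$.*

## III. Potential network games

Define
$$h:=\Big|\frac12-\frac\theta N\Big|,\qquad W(u,v):=e^{-\beta\left(h(u+v)+\frac12|u-v|\right)},\qquad w:=W(0,1),$$
for $u,v\in\{0,1\}$. Since $0\le h\le\frac12$, all entries of the matrix $W$ lie in $[w,1]$. Also $w<1$ and $\det W=e^{-2\beta h}(1-e^{-\beta})>0$.

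**Lemma 1.** *The profile $a^\star$ maximizes $\Phi$, and*
$$\frac1{\mu_G}=Z_G:=\sum_{x\in\{0,1\}^N}\ \prod_{ij\in\mathcal E}W(x_i,x_j).\tag{1}$$

*Proof.* Put $x_i=|a_i-a_i^\star|$. Using $2a_ia_j=a_i+a_j-|a_i-a_j|$, we get
$$\Phi(a^\star)-\Phi(a)=\sum_{ij\in\mathcal E}\Big(h(x_i+x_j)+\tfrac12|x_i-x_j|\Big)\ge0 .$$
Multiply by $-\beta$, exponentiate, and sum over $a$. ∎

This is the edgewise version of the Laplacian formula in [2, Eq. (9)]. Substituting $s_i=1-2x_i$ gives
$$Z_G=2^Ne^{-\beta m(h+1/4)}\,\mathbf E\big[e^{\beta Y_G}\big],\qquad Y_G:=\frac14\sum_{ij\in\mathcal E}s_is_j+\frac h2\sum_i d_is_i,\tag{2}$$
where the $s_i$ are independent uniform signs.

## IV. Learning to coordinate over a network

### A. Improvement by increasing connectivity

**Theorem 1** ([1, Theorem 2]). *For every $\beta>0$, adding an edge strictly increases the success probability.*

*Proof.* A new edge $ij$ multiplies each term of (1) by $W(x_i,x_j)\le1$. The factor is $w<1$ whenever $x_i\ne x_j$. ∎

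### B. Counterexamples

Suppose first that $\theta=N/2$, so that $h=0$, and let $\tau=\tanh(\beta/4)\in(0,1)$. In (2), write $e^{\beta s_is_j/4}=\cosh(\beta/4)(1+\tau s_is_j)$ and expand the product. Only edge sets with even degree at every node have nonzero expectation. This gives van der Waerden's expansion [5]:
$$Z_G=2^N\Big(\frac{1+e^{-\beta/2}}2\Big)^mP_G,\qquad P_G:=\sum_{\mathcal F\subseteq\mathcal E\ \text{even}}\tau^{|\mathcal F|}.\tag{3}$$

Let $B_k$ be the complete graph $K_4$ with one edge replaced by a path of length $k$. Its nonempty even edge sets are its seven cycles, so
$$P_{B_k}=1+2\tau^3+\tau^4+2\tau^{k+2}+2\tau^{k+3}.\tag{4}$$

**Proposition 1.** *Let $\theta=N/2$.*

*(a) There are a 3-regular graph $R$ and an irregular graph $I$, each with 10 nodes and 15 edges, such that $\mu_I>\mu_R$ for every $\beta>0$.*

*(b) For $0<\beta\le2^{-8}$, the irregular graph $K_{3,6}$ has a larger success probability than every regular graph with 9 nodes and 18 edges.*

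*Proof.* (a) Form $R$ from two copies of $B_2$ by joining their nodes of degree 2 with an edge. Form $I$ from $B_2$ and $B_3$ by identifying a node of degree 2 in each. An even edge set is a union of edge-disjoint cycles, and every cycle of $R$ or $I$ lies in one of the two pieces. By (4),
$$P_I=P_{B_2}P_{B_3}<P_{B_2}^2=P_R .$$

(b) Every 4-regular graph $R$ on 9 nodes contains a triangle. Suppose not, and take an edge $ij$. Then $\mathcal N_i$ and $\mathcal N_j$ are disjoint independent sets of size 4. Each sends out 16 edges, so the ninth node $k$ has equally many neighbors in each, namely two. A neighbor of $k$ in $\mathcal N_i$ has three neighbors in $\mathcal N_j$. One of these is adjacent to $k$, a contradiction.

Thus $P_R\ge1+\tau^3$. The graph $K_{3,6}$ has no triangle and has $2^{18-9+1}$ even edge sets. Since $\tau\le\beta/4\le2^{-10}$, we get $P_{K_{3,6}}<1+2^{10}\tau^4\le P_R$. ∎

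Part (b) shows that the optimal network need not be regular at all. It also shows that a small-$\beta$ statement such as [2, Theorem 6] must exclude the threshold difficulty.

The failure is not confined to the threshold. The next construction uses a two-fold cover, an idea taken from [6].

**Proposition 2.** *Fix any $\beta>0$ and any ratio $\theta/N\in[0,1]$. For every $n\ge4$ there are a 3-regular graph $R$ and an irregular graph $I$, each with $12n$ nodes and $18n$ edges, such that $\mu_I/\mu_R$ grows exponentially in $n$.*

*Proof.* Let $y,y'$ be the two nodes of $B_2$ that are not on the path of length 2. Build $Q$ from two copies of $B_2$ and a root $r$ adjacent to both nodes of degree 2. Build $Q'$ from $Q$ by replacing the edges $y_1y_1'$ and $y_2y_2'$ with $y_1y_2'$ and $y_2y_1'$.

Fix $x_r$. Let $M(u,v)$ be the total weight, as in (1), of one copy of $B_2-yy'$ together with its edge to $r$, given $x_y=u$ and $x_{y'}=v$. In this copy, $y$ and $y'$ have the same two neighbors. Hence $M$ is a positive combination of the matrices $z_{kl}z_{kl}^{\mathsf T}$, where $z_{kl}(u)=W(u,k)W(u,l)$ and $k,l\in\{0,1\}$. The vectors $z_{00}$ and $z_{01}$ are independent because $\det W\neq0$, so $\det M>0$.

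Given $x_r$, the total weight of $Q$ is $(\operatorname{tr}MW)^2$, and that of $Q'$ is
$$\operatorname{tr}\big((MW)^2\big)=(\operatorname{tr}MW)^2-2\det M\det W .$$
So there is $\rho<1$ such that, for both values of $x_r$, the weight of $Q'$ is at most $\rho$ times that of $Q$.

Form $R$ by joining each node of the cycle $1,2,\dots,n$ to the root of its own copy of $Q$. Form $R'$ in the same way from $Q'$, so that $Z_{R'}\le\rho^nZ_R$. Obtain $I$ from $R'$ by replacing the edge $\{1,2\}$ with $\{1,3\}$. Then $I$ is connected and irregular, and $Z_I\le Z_{R'}/w$. Therefore $\mu_I/\mu_R\ge w\rho^{-n}$. ∎

**Remark 1.** The proof in [1] assumes that, of two vectors with equal sums, the one with smaller variance has the smaller value of $\sum_ie^{\beta x_i}$. This fails for $(4,-2,-2)$ and $(-6,3,3)$ at $\beta=1$.

### C. Optimality of regular graphs at low and high rationality

**Theorem 2.** *Let $R$ be $d$-regular and let $I$ be irregular, each with $N$ nodes and $m$ edges. Then $\mu_R>\mu_I$ in each of the following cases:*

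*(i) $h>0$ and $0<\beta\le h^2/m^3$;*

*(ii) $\beta\ge2N\ln2$, and either $R$ is $d$-edge-connected or $h\ge1/(2d)$.*

*Proof.* (i) The monomials $s_i$ and $s_is_j$ in (2) are orthonormal and have mean zero. Hence
$$\mathbf E[Y_G]=0,\qquad \mathbf E[Y_G^2]=\frac m{16}+\frac{h^2}4\sum_id_i^2 .$$
The sum $\sum_id_i^2$ is larger on $I$ than on $R$ by $\sum_i(d_i-d)^2\ge2$.

Since $|Y_G|\le3m/4$, we have $\beta|Y_G|\le3/16$. So $e^{\beta Y_G}$ differs from its quadratic Taylor polynomial by at most $\frac16(3\beta m/4)^3e^{3/16}\le\beta^3m^3/10$. Therefore
$$\mathbf E\big[e^{\beta Y_I}\big]-\mathbf E\big[e^{\beta Y_R}\big]\ge\frac{\beta^2h^2}4-\frac{\beta^3m^3}5>0 .$$

(ii) The two constant vectors $x$ contribute equally to $Z_R$ and $Z_I$. Consider any other $x$, with support $S$, and let $e(S)$ count the edges of $R$ leaving $S$. Its weight in $R$ is $e^{-\beta(hd|S|+e(S)/2)}$.

We claim that this weight is at most $w^d=e^{-\beta d(h+1/2)}$. This is clear if $e(S)\ge d$. Otherwise $R$ is not $d$-edge-connected, so $h\ge1/(2d)$. Moreover $|S|\ge d+1$, because $e(S)\ge|S|(d+1-|S|)\ge d$ for $1\le|S|\le d$. Then $hd|S|\ge hd(d+1)\ge d(h+\frac12)$, as claimed.

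Since $w\le e^{-\beta/2}\le2^{-N}$, the nonconstant vectors contribute less than $2^Nw^d\le w^{d-1}$ to $Z_R$. The graph $I$ has a node of degree at most $d-1$. Its indicator vector alone contributes at least $w^{d-1}$ to $Z_I$. ∎

**Remark 2.** The variance comparison in (i) is the idea of [1], and its use for small $\beta$ is due to [2]. Here orthonormality replaces Lemmas 2 and 3 of [1], and the range of $\beta$ is explicit. Proposition 1 shows that the side conditions in (i) and (ii) cannot simply be deleted. Proposition 2 shows that no fixed $\beta$ works for all networks.

### D. Optimality of typical regular graphs at any fixed rationality

We use two published results.

* **FKG inequality** [13]. If a positive probability measure $\pi$ on $\{0,1\}^n$ satisfies $\pi(x\vee x')\pi(x\wedge x')\ge\pi(x)\pi(x')$ for all $x,x'$, then increasing functions have nonnegative covariance.
* **Pairing model** [14]. Split $dN$ points into $N$ cells of size $d$, pair the points uniformly at random, and contract the cells. Conditioned on being simple and connected, the result is a uniform connected $d$-regular graph on $[N]$. For fixed $d\ge3$, this event has probability bounded below by a positive constant, over all $N>d$ with $dN$ even.

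Fix $d\ge3$, $\beta>0$ and $h$. Let $H(p)=-p\ln p-(1-p)\ln(1-p)$. For $p,q\in[0,1]$, define
$$f(p,q):=\inf_{\lambda,\nu\in\mathbb R}\ \ln\sum_{u,v}W(u,v)\,e^{\lambda(u-p)+\nu(v-q)},$$
$$g(p,q):=f(p,q)-\frac{d-1}d\big(H(p)+H(q)\big),\qquad g^\star:=\max_{p\in[0,1]}g(p,p).$$
Both functions are symmetric. The maximum is attained because $f$, an infimum of affine functions, is upper semicontinuous.

For $(p,q)\in(0,1)^2$, the function being minimized is coercive and has a positive definite Hessian. By the implicit function theorem, $f$ is smooth there, and $\nabla f=-(\lambda,\nu)$ at the minimizer.

The weighted AM–GM inequality and its equality case give, for $A_0,A_1>0$ and $0<p<1$,
$$\inf_\lambda\ \ln\big(A_0e^{-\lambda p}+A_1e^{\lambda(1-p)}\big)=(1-p)\ln A_0+p\ln A_1+H(p).\tag{5}$$

The next lemma is Ruozzi's bound [6] for this model. We prove it by gluing nodes, in the style of the capacity arguments of [8], [9].

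**Lemma 2.** *For every graph $G$ and all $p_1,\dots,p_N\in(0,1)$,*
$$\ln Z_G\ge\sum_{ij\in\mathcal E}f(p_i,p_j)-\sum_i(d_i-1)H(p_i).$$

*Proof.* For a possibly disconnected graph $\Gamma$ whose nodes $k$ carry labels $p_k$, set
$$\kappa(\Gamma):=\inf_\lambda\ \ln\sum_x\ \prod_{kl\in\mathcal E(\Gamma)}W(x_k,x_l)\prod_ke^{\lambda_k(x_k-p_k)} .$$
Taking $\lambda=0$ shows that $\kappa(G)\le\ln Z_G$.

Split $G$ into $m$ disjoint edges, each endpoint keeping its label. The split graph has $\kappa=\sum_{ij\in\mathcal E}f(p_i,p_j)$. We recover $G$ by gluing two copies of node $i$ together $d_i-1$ times, for each $i$. It therefore suffices to show that gluing two nodes $k,l$ with a common label $p$ lowers $\kappa$ by at most $H(p)$.

Fix the multipliers at all other nodes. Let $F(u,v)$ be the part of the sum with $x_k=u$ and $x_l=v$, evaluated at $\lambda_k=\lambda_l=0$. Since $\det W>0$, every factor in the sum satisfies the FKG condition. Hence $x_k$ and $x_l$ have nonnegative covariance, that is,
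$$F(0,1)F(1,0)\le F(0,0)F(1,1).$$
With $\alpha=F(1,0)/F(0,0)$ and $\gamma=F(1,1)/F(1,0)$, this gives $F(u,v)\le F(0,0)\alpha^u\gamma^v$ for all $u,v$.

Put $L=(1-p)\ln F(0,0)+p\ln F(1,1)$. Before gluing, two applications of (5) show that the infimum over $\lambda_k,\lambda_l$ is at most $L+2H(p)$. After gluing, (5) shows that the infimum over the single multiplier equals $L+H(p)$. Now take the infimum over the other multipliers. ∎

Let $\ell(G)$ be the number of nodes of degree less than $d$. A graph with $dN/2$ edges is irregular exactly when $\ell(G)>0$.

**Lemma 3.** *There is a constant $c=c(d,\beta,h)\ge0$, positive if $h>0$, such that every graph $G$ with $m=dN/2$ edges satisfies*
$$\ln Z_G\ge mg^\star+c\,\ell(G).$$

*Proof.* Let $u,v$ be independent Bernoulli$(p)$ variables. Jensen's inequality, applied to the sum defining $f$, gives
$$g(p,p)\ge\tfrac2dH(p)+\mathbf E\big[\ln W(u,v)\big].$$
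Equality holds at $p=0$ and $p=1$, as one sees by sending $\lambda,\nu$ to $-\infty$ or $+\infty$. The last term is a polynomial in $p$, while $H$ rises with infinite slope from both endpoints. So $g^\star$ is attained at some $p\in(0,1)$, which we now fix. By symmetry, $\nabla g(p,p)=0$.

Lemma 2 can be rewritten as
$$\ln Z_G\ge\sum_{ij\in\mathcal E}g(p_i,p_j)+\sum_i\Big(1-\frac{d_i}d\Big)H(p_i).\tag{6}$$
Since $\sum_i(1-d_i/d)=0$, taking every $p_i=p$ proves the lemma with $c=0$.

Now let $h>0$. The minimizer defining $f(\frac12,\frac12)$ is $\lambda=\nu=\beta h$, because the tilted weights $e^{-\beta|u-v|/2}$ have uniform marginals. Thus $\partial_1g(\frac12,\frac12)=-\beta h\ne0$. It follows that $p\ne\frac12$, and so $H'(p)\ne0$.

Let $q=p+\varepsilon\operatorname{sign}H'(p)$ for a small $\varepsilon>0$. In (6), take $p_i=q$ if $d_i<d$, and $p_i=p$ otherwise. At most $d\,\ell(G)$ edge terms differ from $g^\star$. Since $\nabla g(p,p)=0$, each differs by $O(\varepsilon^2)$. The second sum is at least $\ell(G)(H(q)-H(p))/d$. Hence
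$$\ln Z_G\ge mg^\star+\ell(G)\Big(\frac{|H'(p)|}d\,\varepsilon-O(\varepsilon^2)\Big),$$
where the implied constant depends only on $d,\beta,h$. Choose $\varepsilon$ small enough. ∎

The matching upper bound is a standard first-moment computation, as in [12].

**Lemma 4.** *A uniformly random connected $d$-regular graph $R$ on $[N]$ satisfies $\mathbf E[Z_R]\le CN^2e^{mg^\star}$, where $C$ depends only on $d$.*

*Proof.* Work first in the pairing model, with $Z$ defined by (1) for multigraphs. A vector $x$ with $pN$ ones marks $2mp$ of the $2m$ points. Its expected weight is unchanged if we fix the pairing and choose the marked points uniformly instead. This expectation is therefore $\binom{2m}{2mp}^{-1}$ times the coefficient of $z^{2mp}$ in
$$\big(1+2wz+W(1,1)z^2\big)^m.$$

The coefficient is at most $z^{-2mp}$ times the value of the polynomial at any $z>0$. Taking $z=e^{(\lambda+\nu)/2}$ and using $2z\le e^\lambda+e^\nu$ bounds it by $e^{mf(p,p)}$. We also have the standard estimates
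$$\binom N{pN}\le e^{NH(p)},\qquad \binom{2m}{2mp}\ge\frac{e^{2mH(p)}}{2m+1}.$$
So the vectors with $pN$ ones contribute at most $(2m+1)e^{mg(p,p)}$ in expectation. Summing over the $N+1$ values of $p$ gives $(N+1)(dN+1)e^{mg^\star}$. Conditioning on being simple and connected costs a factor depending only on $d$. ∎

**Theorem 3.** *Fix $d\ge3$, $\beta>0$ and the ratio $\theta/N\in[0,1]$, and let $c$ and $C$ be as in Lemmas 3 and 4. Let $N>d$ with $dN$ even, and let $\delta\in(0,1)$. Then at least a fraction $1-\delta$ of the connected $d$-regular graphs $R$ on $[N]$ satisfy*
$$\mu_R\ge\frac{\delta\,e^{c\,\ell(G)}}{CN^2}\,\mu_G$$
*simultaneously for all graphs $G$ with $N$ nodes and $dN/2$ edges. In particular, if $\theta\ne N/2$, these graphs satisfy $\mu_R>\mu_G$ whenever $\ell(G)>c^{-1}\ln(CN^2/\delta)$.*

*Proof.* By Lemma 4 and Markov's inequality, $Z_R\le CN^2e^{mg^\star}/\delta$ with probability at least $1-\delta$. Compare this with Lemma 3 and use $\mu=1/Z$. ∎

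**Remark 3.** The first inequality of Theorem 3 cannot hold for all regular graphs, since those in Proposition 2 lose an exponential factor.

## V. Numerical results

The graphs of Proposition 1(a) can be evaluated by hand. Take $N=10$, $\theta=5$ and $\beta=2\ln3$, so that $\tau=\frac12$. By (4), $P_{B_2}=\frac32$ and $P_{B_3}=\frac{45}{32}$. Then (3) gives
$$\mu_R=\frac{3^{13}}{2^{23}}\approx0.1901,\qquad \mu_I=\frac{16}{15}\,\mu_R\approx0.2027 .$$

## VI. Conclusions and future work

Adding links always helps agents with positive rationality, but spreading a fixed number of links evenly does not always help. The regularity theorem of [1] fails at every positive rationality, and at the threshold difficulty the best network can be irregular. Regularity does give an advantage in the ranges of Theorem 2, and for typical regular graphs of fixed degree in the sense of Theorem 3.

Two questions are left open here. The first is whether the factor $N^2$ in Theorem 3 can be removed. The second is whether, for fixed $d$, $\beta$ and $\theta/N\ne\frac12$, some regular graph is exactly optimal for all large admissible $N$.

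## References

[1] Y. Zhang and M. M. Vasconcelos, "On the role of network structure in learning to coordinate with bounded rationality," arXiv:2403.15683, 2024.

[2] Z. Wang, E. Akyol, and M. M. Vasconcelos, "Learning to coordinate over networks with bounded rationality," arXiv:2604.07751, 2026.

[3] L. E. Blume, "The statistical mechanics of strategic interaction," *Games and Economic Behavior*, vol. 5, 1993.

[4] J. R. Marden and J. S. Shamma, "Revisiting log-linear learning: Asynchrony, completeness and payoff-based implementation," *Games and Economic Behavior*, vol. 75, 2012.

[5] B. L. van der Waerden, "Die lange Reichweite der regelmäßigen Atomanordnung in Mischkristallen," *Zeitschrift für Physik*, vol. 118, 1941.

[6] N. Ruozzi, "The Bethe partition function of log-supermodular graphical models," in *NIPS*, 2012; arXiv:1202.6035.

[7] A. Weller and T. Jebara, "Clamping variables and approximate inference," in *NIPS*, 2014.

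[8] L. Gurvits, "Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: One theorem for all," *Electronic Journal of Combinatorics*, vol. 15, 2008.

[9] D. Straszak and N. K. Vishnoi, "Belief propagation, Bethe approximation and polynomials," arXiv:1708.02581, 2017.

[10] P. Csikvári, N. Ruozzi, and S. Shams, "Markov random fields, homomorphism counting, and Sidorenko's conjecture," *IEEE Transactions on Information Theory*, vol. 68, 2022.

[11] A. Dembo and A. Montanari, "Ising models on locally tree-like graphs," *Annals of Applied Probability*, vol. 20, 2010.

[12] A. Galanis, D. Štefankovič, E. Vigoda, and L. Yang, "Ferromagnetic Potts model: Refined #BIS-hardness and related results," arXiv:1311.4839, 2013.

[13] C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, "Correlation inequalities on some partially ordered sets," *Communications in Mathematical Physics*, vol. 22, 1971.

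[14] N. C. Wormald, "Models of random regular graphs," in *Surveys in Combinatorics, 1999*, Cambridge University Press, 1999.
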